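\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Exact reduction of integer programs to a knapsack problem
with near-minimal multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
{\small Consider a system $Ax=b$ of $m$ equations with nonnegative integer
coefficients and unknowns, and put $P=\prod(b_i+1)$. Veselov combined the
equations into one, with right-hand side $P-1$, which keeps the vertices of the
integer hull but may have extra solutions. We construct multipliers, depending
only on $b$, which create no extra solutions and give a right-hand side of at
most $(m+O(\log^2m))P$. Each multiplier is less than twice its least possible
value. For bounded $b_i$ we prove that $(1-o(1))mP$ is necessary. For equal
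$b_i$ and large $m$ we find the exact minimum.}
\bigskip

{\bf Introduction.} Throughout, $A$ is an $m\times n$ matrix of nonnegative
integers and $b$ is a vector of positive integers. (A row with $b_i=0$ can be
deleted together with its variables.) We write $M(A,b)$ for the set of
nonnegative integer solutions of $Ax=b$, and $V(A,b)$ for the vertices of its
convex hull. Put $d_i=b_i+1$ and $P=d_1\cdots d_m$. The unit vectors are $e_i$,
and $e$ is their sum.

Call a positive integer vector $f$ {\it universal} for $b$ if
$M(f^T,f^Tb)=\{b\}$. Then $M(f^TA,f^Tb)=M(A,b)$ for every $A$. Conversely, an
integer vector satisfying this equality for the identity matrix is universal up
to sign. Let $R(b)$ be the least value of $f^Tb$ over universal $f$.

The main theorem of Veselov [1] says that the vector
$f=(1,d_1,\dots,d_1\cdots d_{m-1})^T$, for which $f^Tb=P-1$, gives
$V(A,b)\subseteq V(f^TA,f^Tb)$. The extra solutions are then removed by a
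penalty in the objective. In [2] the existence of vertex-preserving multipliers
is extended to matrices with entries of both signs. For methods that preserve
the whole solution set see [3]--[6]. There are two familiar universal vectors.
One is $f_i=\prod_{j\ne i}q_j$ with pairwise coprime $q_j\ge d_j$. The other is
$f_i=P-\prod_{j<i}d_j$, with $f^Tb=P\,e^Tb-P+1$. Each can exceed $R(b)$ by an
unbounded factor. Lower estimates go back to Veselov and Shevchenko [7]. The
standard one (see also [8, Lemma 1]) is
\begin{equation}\label{old}
f_i\ge P/d_i,\qquad\mbox{whence}\qquad R(b)\ge P\sum_i b_i/d_i\ge mP/2 .
\end{equation}

Theorem~\ref{main} replaces the inclusion of vertex sets in [1] by equality of
solution sets, with $f_i<2P/d_i$ and $f^Tb\le(m+O(\log^2m))P$ for every $b$.
Theorem~\ref{red} interpolates between this result and that of [1].
Theorem~\ref{low} improves (\ref{old}) to $R(b)=(1+o(1))mP$ for bounded $b_i$.
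Theorem~\ref{exact} shows that our vector is the unique optimum when the $b_i$
have a fixed common value and $m$ is large. For example, $R(e)=(m-1)2^m+1$ for
large $m$, while (\ref{old}) gives only $m2^{m-1}$. When $b$ mixes small and
arbitrarily large entries, we determine $R(b)$ only within a factor of~2.

The closest recent work on lower bounds concerns an analogue of the case $b=e$
in finite groups. Fonollosa [9] conjectured that a cyclic group must then have
order at least $2^m-2^{\lfloor\log_2m\rfloor}$. The bounds surveyed by Genkin
[10] are $(1+O(m^{-1/2}))2^{m-1}$, and reaching $(1+\varepsilon)2^{m-1}$ is
posed there as an open problem. Our argument gives $(1-o(1))2^m$
(Corollary~\ref{ums}).
\medskip

{\bf Main result.} Let $\omega(d)$ be the number of distinct prime divisors of
$d$, and $\tau(d)$ the number of all its divisors. The first lemma is a variant
of Kanold's bound for the Jacobsthal function [11].

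\begin{lemma}\label{cop}
Let $y,a_1,\dots,a_k$ be integers, $\gcd(a_1,\dots,a_k)=1$, and $d\ge2$. There
are integers $s_j\ge0$ with $\sum s_j\le2^{\omega(d)}-1$ such that
$y+\sum s_ja_j$ is coprime to $d$. They can be found in polynomial time.
\end{lemma}
Proof. Put a prime $p\mid d$ into $\Pi_j$ if $j$ is the least index with
$p\nmid a_j$. Choose $s_k,\dots,s_1$ in this order. Modulo $p\in\Pi_j$ the sum
does not depend on $s_1,\dots,s_{j-1}$. So, with $y'=y+\sum_{l>j}s_la_l$, we
need $s_j$ to be a point at which
$$F(s)=\prod_{p\in\Pi_j}\Bigl(1-\exp\bigl(2\pi\sqrt{-1}\,(y'+sa_j)/p\bigr)\Bigr)$$
is nonzero. Expansion writes $F$ as a sum of nonzero geometric progressions, one
for each subset of $\Pi_j$. Each ratio is a root of unity whose order is the
product of the subset, so the ratios are distinct. By the Vandermonde
determinant, $F(s)\ne0$ for some $0\le s<2^{|\Pi_j|}$. Also
$\sum_j(2^{|\Pi_j|}-1)\le2^{\omega(d)}-1$.

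The least suitable $s$ is found by testing
$\gcd(y'+sa_j,d,a_1,\dots,a_{j-1})=1$. By the Chinese remainder theorem, the
suitable $s$ form a translate of the integers coprime to $\prod_{p\in\Pi_j}p$.
The gaps between such integers are $O(\log^2d)$ by Iwaniec's theorem [12]. \eop

\begin{theorem}\label{main}
For every $b$ one can compute in polynomial time a positive integer vector $f$
such that $M(f^TA,f^Tb)=M(A,b)$ for all $A$, and
$$f_i<\Bigl(1+\frac{2^{\omega(d_i)+1}-2}{d_i}\Bigr)\frac P{d_i}\le\frac{2P}{d_i},
\qquad f^Tb\le\bigl(m+O(\log^2m)\bigr)P,$$
with an absolute implied constant. If all $d_i$ equal $d$, then
\begin{equation}\label{eq}
f_k=d^{m-1}+\dots+d^{m-k},\qquad f^Tb=mP-\frac{P-1}{d-1}.
\end{equation}
\end{theorem}
Proof. We use repeated gluing of numerical semigroups, an operation due to
Delorme [13]. Order the rows so that $d_1\ge\dots\ge d_m$. Put
$P_k=d_1\cdots d_k$ and $a^1=(1)$. Given $a=a^{k-1}$, take
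$y=P_{k-1}+s^Ta$ coprime to $d_k$ as in Lemma~\ref{cop}, and put
$a^k=(d_ka,y)$. Its entries again have greatest common divisor 1. If
$d_k=d_{k-1}$ we choose $s=e_{k-1}$. This is allowed because $d_{k-1}$ divides
$P_{k-1}$ and is coprime to the last entry of $a$. Let $f=a^m$.

Write $b^k=(b_1,\dots,b_k)^T$. We claim that the equation
$$(a^k)^Tt+rP_k=(a^k)^Tb^k$$
has only the nonnegative integer solution $t=b^k$, $r=0$. This is clear for
$k=1$. For $k>1$, reduction modulo $d_k$ gives $t_k=b_k+qd_k$ with $q\ge0$. Let
$t'$ consist of the first $k-1$ entries of $t$. Cancelling $yb_k$ and dividing
by $d_k$, we get
$$a^T(t'+qs)+(r+q)P_{k-1}=a^Tb^{k-1}.$$
By induction $r=q=0$ and $t'=b^{k-1}$. Thus $f$ is universal.

Put $u_k=f_k/P$. Then $d_1u_1=1$ and $d_ku_k=1+\sum_{j<k}s_ju_j$, where $s$ is
the vector used at step $k$. If $u_j<2/d_j\le2/d_k$ for all $j<k$, then
$$d_ku_k<1+2(2^{\omega(d_k)}-1)/d_k\le2,$$
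since $2^{\omega(d)}\le\tau(d)\le d/2+1$. This proves the bound on $f_i$ by
induction. Next,
$$f^Tb/P=m+\sum_k(d_ku_k-1)-\sum_ku_k .$$
If $d_k=d_{k-1}$, the term $d_ku_k-1=u_{k-1}$ cancels against the last sum.
Hence $f^Tb/P\le m+2\sum\tau(d)/d$, summed over the distinct values $d$ of the
$d_k$. In this sum the values $d\le m^2$ contribute at most
$(\sum_{j\le m^2}1/j)^2$. The others contribute at most 2, because
$\tau(d)\le2\sqrt d$. Finally, for equal $d_i$ the recurrence $du_k=1+u_{k-1}$
gives (\ref{eq}). \eop

By (\ref{old}), this vector has $f^Tb<2R(b)$ for all $b$. Moreover
$f^Tb/R(b)\to1$ as $\min b_i\to\infty$, uniformly in $m$. The special case
(\ref{eq}) is the second vector of the introduction, reordered and divided by
$d-1$. What is new in that case is its optimality.

\paragraph{Reduction to knapsack.}
With $f$ from Theorem~\ref{main}, maximizing $c^Tx$ over $M(A,b)$ is the same
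problem as maximizing $c^Tx$ over $M(f^TA,f^Tb)$. No penalty and no feasibility
assumption are needed. One can also enforce only some of the equations, at a
smaller cost.

\begin{theorem}\label{red}
For any $k$ chosen rows, $0\le k\le m$, there is a positive integer vector $f$,
independent of $A$, with $f^Tb\le(k+O(\log^2(k+2)))P$ and the following
properties. All points of $M(f^TA,f^Tb)$ satisfy the chosen equations, and
${\rm conv}\,M(A,b)$ is a face of ${\rm conv}\,M(f^TA,f^Tb)$. In particular
$V(A,b)\subseteq V(f^TA,f^Tb)$.
\end{theorem}
Proof. The case $k=m$ is Theorem~\ref{main}. Otherwise let $A'x=b'$ be the
remaining rows, and let $g$ be Veselov's vector for $b'$. The chosen rows
together with $g^TA'x=g^Tb'$ form a system of $k+1$ equations with the same
product $P$. Apply Theorem~\ref{main} to it. As observed in [1, Lemma 1], $b'$
is the only minimizer of $e^Tt$ on $M(g^T,g^Tb')$. So $e^TA'x\ge e^Tb'$ for all
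solutions of the new equation, with equality exactly on $M(A,b)$. \eop

For $k=0$ this construction returns the vector of [1].

\paragraph{Lower bound.}
From now on $f$ is universal and all $d_i\le D$. Write $f(v)=f^Tv$ for
$v\in\mathbf Z^m$, and put
$$\Omega=\{t\in\mathbf Z^m:0\le t\le b\},\quad S=\{f(t):t\ge0\},\quad
X=f(\Omega),\quad I=S\setminus X,$$
$$g_i=d_if_i,\qquad w_i=g_i/P.$$
Universality means that
\begin{equation}\label{U}
f(v)=0,\ \ v\ge-b\quad\Longrightarrow\quad v=0 .
\end{equation}
Hence $|X|=P$. If $v\notin\Omega$, then $v\ge0$ implies $f(v)\in I$, and
$v\le b$ implies $f(v)\notin S$. In particular $g_i\in I$ and
$I+S\subseteq I$. For nonzero $h\in S$ the elements of $S\setminus(h+S)$ are
pairwise incongruent modulo $h$. Therefore
\begin{equation}\label{Ap}
|S\setminus(h+S)|\le h\qquad(h\in S).
\end{equation}
Since $X$ misses $g_i+S$, we get $w_i\ge1$, which is (\ref{old}).

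The plan is to find relations $g_i=\gamma_i+f(s_i)$, $s_i\ge0$, which act like
carries in a number system. Each carry will cost at least about $P$. We then
show that almost every coordinate must receive carries, which accounts for the
gain over (\ref{old}).

For a positive integer $N$, let $\xi$ be a random vector with independent
coordinates, where $\xi_l$ is drawn uniformly from $\{0,\dots,b_l\}$ with
probability $1/N$ and is 0 otherwise. Call an integer $\gamma$ an
{\it $N$-centre} if $f(\xi)+\gamma\in I$ with probability at least $1-1/N$.
All elements of $I$ are $N$-centres. If $\gamma$ is an $N$-centre, so is every
element of $\gamma+S$.

\begin{lemma}\label{cen}
In {\rm(a)} and {\rm(b)} let $\sigma=\gamma_1+\dots+\gamma_k$ be a sum of
$N$-centres, $1\le k\le N$.

{\rm(a)} $f(t)+\sigma\in I$ for all but at most $kP/N$ vectors $t\in\Omega$.

{\rm(b)} If $h\in S$ and $h\in\sigma+f(v)+S$, then
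$h\ge k\bigl(|\Omega\cap(\Omega+v)|-2k^3P/N\bigr)$.

{\rm(c)} Let $u_1,\dots,u_T\ge-b$ be nonzero vectors with pairwise disjoint
supports of size at most $r$, and let $f(u_i)=\gamma$ for all $i$. If $T$ is
large enough in terms of $D,N,r$, then $\gamma$ is an $N$-centre.
\end{lemma}
Proof. (a) Take $t$ uniformly in $\Omega$, and colour the coordinates
independently and uniformly with $N$ colours. The part $t^j$ of colour $j$ is
distributed as $\xi$. With probability at least $1-k/N$ we have
$f(t^j)+\gamma_j\in I$ for all $j\le k$. Then $f(t)+\sigma\in I$.

(b) Put $\sigma_j=\gamma_1+\dots+\gamma_j$, $\sigma_0=0$. By (a), all but
$2k^3P/N$ of the vectors $t\in\Omega\cap(\Omega+v)$ satisfy
$$f(t)+\sigma_{j'}-\sigma_j\in I,\qquad f(b-t+v)+\sigma_{j'}-\sigma_j\in I
\qquad(0\le j<j'\le k).$$
Consider the numbers $f(t)+\sigma_j$ for these $t$ and $0\le j<k$. By the first
condition they belong to $S$ and are distinct. If one of them were in $h+S$, we
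would have $f(t-v)\in\sigma_k-\sigma_j+S$. Adding $f(b-t+v)$ would give
$f(b)\in I$, which is false. Now apply (\ref{Ap}).

(c) By (\ref{U}) applied to $u_j-u_i$, $j\ne i$, each $u_i$ exceeds $b$ in some
coordinate. So $\xi+u_i\ge0$ implies $f(\xi)+\gamma\in I$. The $T$ events
$\xi+u_i\ge0$ are independent, and each has probability at least $(ND)^{-r}$.
\eop

We shall use the inequality of Bollob\'as [14]: if finite sets $U_v,W_v$
satisfy $U_v\cap W_{v'}=\emptyset$ exactly when $v=v'$, then
$\sum_v\binom{|U_v|+|W_v|}{|U_v|}^{-1}\le1$.

\begin{lemma}\label{short}
Let $h$ be an integer and $r\ge1$. At most $DP/\sqrt r$ vectors $t\in\Omega$
satisfy $f(t)+h=f(t')$ for some $t'\in\Omega$ with $|\supp(t'-t)|\ge r$.
\end{lemma}
Proof. We may assume $h\ne0$. For $v$ with $f(v)=h$, put
$B_v=\Omega\cap(\Omega-v)$ and $r_v=|\supp v|$. Suppose $t\in B_v$,
$t'\in B_{v'}$ and $t\le t'$. Then $t'+v\ge0$ and $t'+v'\le b$, so $v=v'$ by
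(\ref{U}).

For each $l$ choose independently a uniformly random two-element subset of
$\{0,\dots,b_l\}$. The product of these subsets is a Boolean cube. Each box
$B_v$ which meets the cube meets it in a face. Let $U_v$ and $W_v$ be the sets
of coordinates fixed on this face at the upper and at the lower value, and put
$n_v=|U_v|+|W_v|$. For $v\ne v'$ we have $U_v\cap W_{v'}\ne\emptyset$, since
otherwise the least point of the first face would lie below the greatest point
of the second. Bollob\'as's inequality and $\sqrt n\binom nj\le2^n$ give
$\sum_v2^{-n_v}\sqrt{n_v}\le1$.

Let $t$ be a uniform point of the random cube. Then $t$ is uniform in $\Omega$,
and taking expectations gives
$$\sum_v\frac{|B_v|}P\,{\bf E}\bigl(\sqrt{n_v}\mid t\in B_v\bigr)\le1,$$
summed over nonempty $B_v$. Given $t\in B_v$, coordinate $l$ is fixed with
probability $|v_l|/b_l$. So the conditional mean of $n_v$ is at least $r_v/D$.
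Also $n_v\le r_v$, whence $\sqrt{n_v}\ge n_v/\sqrt{r_v}$. Thus
$\sum_v|B_v|\sqrt{r_v}\le DP$. \eop

The next proof uses the sunflower lemma [15]: every sufficiently large family
of sets of bounded size contains a subfamily of any prescribed size in which
all pairwise intersections coincide.

\begin{lemma}\label{str}
For all $D,C,N$ there is $N_1$ with the following property. Among any $N_1$
indices with $w_i\le C$ there are $N$ indices satisfying $g_i\in\gamma+S$ for
one and the same $N$-centre $\gamma$.
\end{lemma}
Proof. Otherwise there is a sequence of counterexamples $(b,f,J)$, where $J$ is
the set of indices and $|J|\to\infty$. The words ``bounded'' and ``constant''
refer to this sequence. Whenever we shrink $J$, we keep $|J|\to\infty$.

{\it Claim.} Let $Z_i\ni i$ $(i\in J)$ be pairwise disjoint index sets of
bounded size. After shrinking $J$, there are an integer $\gamma$ and vectors
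$v_i$ such that
$$g_i=\gamma+f(v_i),\qquad -b\le v_i\le b,\qquad v_i\ge0\mbox{ on }Z_i,$$
and the sets $Z_i'=Z_i\cup\supp v_i$ are pairwise disjoint and of bounded size.

To prove it, let $\Omega_i$ consist of the $t\in\Omega$ vanishing on $Z_i$.
Then $|\Omega_i|\ge\eta P$ for a constant $\eta>0$. Let $g$ be one of the $g_j$,
$j\in J$, and put $S_T=S\setminus(Tg+S)$. By (\ref{Ap}), $|S_T|\le TCP$.
Fix $i\in J$. For $y\in S_1$ write $y+g_i=y'+\psi(y)g$, with $y'\in S$ and the
integer $\psi(y)\ge0$ maximal. The map $y\mapsto y'$ permutes $S_1$, because
the elements of $S_1$ are incongruent modulo $g$. Summing over $y$ gives
$g\sum\psi(y)=|S_1|g_i$, so $\sum\psi(y)\le CP$. Hence $y+g_i\notin S_T$ for at
most $CP/T$ elements $y\in S_1$. Take $T=\lceil2C/\eta\rceil$. Since
$X\subseteq S_1$, each set
$$E_i=(g_i+f(\Omega_i))\cap S_T$$
has between $\eta P/2$ and $P$ elements.

By the Cauchy--Schwarz inequality,
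$\sum_{i,j}|E_i\cap E_j|\ge2\theta|J|^2P$ with $\theta=\eta^2/(8TC)$. So for some
$j$ at least $\theta|J|$ indices $i$ have $|E_i\cap E_j|\ge\theta P$. Keep these
indices. Lemma~\ref{short} with $h=g_i-g_j$ gives $t\in\Omega_i$ and
$t'\in\Omega$ such that $v_i=t'-t$ has bounded support and $g_i=g_j+f(v_i)$.
Clearly $v_i\ge0$ on $Z_i$.

The set $Z_i\cup\supp v_i$ has bounded size and contains $i$, so each such set
occurs for boundedly many $i$. By the sunflower lemma we may assume that their
pairwise intersections all equal one set $K$. Shrinking $J$ further, we may
assume that no $Z_i$ meets $K$, and that all $v_i$ have the same part $\kappa$
on $K$. Replace $v_i$ by $v_i-\kappa$ and put $\gamma=g_j+f(\kappa)$. This
proves the claim.

Apply the claim first with $Z_i=\{i\}$, obtaining $\gamma_1$ and $v_i^1$. Let
the constant $r$ bound $|\supp v_i^1|$, and fix an integer $k>2CD^r$. Apply the
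claim $k-1$ more times, each time using the sets $Z_i'$ as the new $Z_i$. We
obtain $g_i=\gamma_a+f(v_i^a)$ for $a=1,\dots,k$.

Lemma~\ref{cen}(c) applies to the vectors $d_ie_i-v_i^a$, $i\in J$. Hence, for
every fixed $N'$, the number $\gamma_a$ is eventually an $N'$-centre. Since we
are dealing with counterexamples, for each $a$ fewer than $N$ of the $v_i^a$
are nonnegative. Discard the corresponding indices.

Now $v_i^a$ has a negative coordinate, while $v_i^{a+1}\ge0$ on $\supp v_i^a$.
So $v_i^{a+1}-v_i^a$ is nonzero and at least $-b$. These vectors have disjoint
bounded supports and the common value $\gamma_a-\gamma_{a+1}$. By
Lemma~\ref{cen}(c), this number is eventually an $N'$-centre too. Finally,
$$g_i=\gamma_k+(\gamma_{k-1}-\gamma_k)+\dots+(\gamma_1-\gamma_2)+f(v_i^1),$$
and $|\Omega\cap(\Omega+v_i^1)|\ge D^{-r}P$. Lemma~\ref{cen}(b) with
$N'\ge4k^3D^r$ gives $g_i\ge kD^{-r}P/2>CP$, a contradiction. \eop

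By the {\it class} of a prime $p$ we mean the set of indices $l$ for which $p$
is the least prime divisor of $d_l$.

\begin{lemma}\label{match}
Fix $D$, $N_0$ and $0<\varepsilon\le1/2$. Suppose $m$ is large enough and
$f(b)\le mP$. Then for some $N\ge N_0$ there are $N$-centres $\gamma_i$, integer
vectors $s_i=(s_{il})\ge0$, real numbers $\varphi_i>0$, and a partial map $\pi$
of the index set into itself, such that:

{\rm(a)} $g_i=\gamma_i+f(s_i)$ for all $i$;

{\rm(b)} $\pi$ is undefined on at most $\varepsilon m$ indices, is injective on
each class, and satisfies $s_{\pi(l),l}\ge1$;

{\rm(c)} $1-\varepsilon+\sum_{l:\,\pi(l)=i}\varphi_l/d_l\le\varphi_i\le
w_i/(1-\varepsilon)$ for all $i$.
\end{lemma}
Proof. Choose a positive integer $C$ with
$(3+3C^2D)^{4/C}\le2^{\varepsilon/D}$. Then take
$$k=\lceil2C/\varepsilon\rceil,\quad L=(D!)^k,\quad k_0=2CL+1,\quad
N\ge\max(N_0,C,2k_0^3/\varepsilon).$$
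Since $\sum w_i\le2f(b)/P\le2m$, at most $2m/C$ indices have $w_i>C$. By repeated
use of Lemma~\ref{str}, all but $N_1$ of the others split into groups of size
$N$, and (a) holds in each group with a common $\gamma_i$. For every ungrouped
index put $\gamma_i=g_i$ and $s_i=0$. For large $m$, the number $K$ of distinct
values $\gamma_i$ is at most $m/N+2m/C+N_1\le4m/C$.

A {\it carry} at $i$ replaces a vector $t\ge0$ having $t_i\ge d_i$ by
$t-d_ie_i+s_i$. It subtracts $\gamma_i$ from $f(t)$. If $t$ admits $\nu\le k_0$
successive carries, then Lemma~\ref{cen}(b) with $v=0$ gives
\begin{equation}\label{cost}
f(t)\ge(1-\varepsilon)\nu P .
\end{equation}

Let $Q$ be the matrix with entries $Q_{il}=s_{il}/d_l$. Starting from
$Ld_ie_i$, we can make carries in rounds $j=0,\dots,k$, with $L(Q^j)_{il}$
carries at $l$ in round $j$. Indeed, these numbers are integers, and round $j$
adds $d_lL(Q^{j+1})_{il}$ to coordinate $l$, which is what the next round
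needs. For grouped $i$ we have $Lg_i<(1-\varepsilon)k_0P$, so by (\ref{cost})
fewer than $k_0$ carries are made. Applying (\ref{cost}) to all of them gives
$$\sum_{j=0}^k(Q^je)_i\le\min\Bigl(\frac{w_i}{1-\varepsilon},\,2C\Bigr).$$
This also holds for ungrouped $i$, where the sum equals 1. Put
$\varphi=\sum_{j=0}^{k}(1-j/k)Q^je$. Then
$1\le\varphi_i\le\min(w_i/(1-\varepsilon),2C)$, and
\begin{equation}\label{pot}
\varphi-Q\varphi=e-\frac1k\sum_{j=1}^kQ^je\ge(1-\varepsilon)e .
\end{equation}
So (c) holds for any $\pi$ with $s_{\pi(l),l}\ge1$. It remains to prove (b).

Fix a prime $p\le D$. For each $t\in\Omega$, start from $pt$ and make carries as
long as possible. The quantity $\sum_l\varphi_ly_l/d_l$, where $y$ is the current
vector, is initially at most $2CDm$. By (\ref{pot}), each carry lowers it by at
least $1/2$. So after at most $4CDm$ carries we reach some $t'\in\Omega$. The
difference $pf(t)-f(t')$ is a sum of at most $4CDm$ numbers $\gamma_i$. The
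number of its possible values is therefore at most
$$\binom{4CDm+K}{K}\le(3+12CDm/K)^K\le(3+3C^2D)^{4m/C}\le2^{\varepsilon m/D}.$$
Here we used that the second expression increases with $K$.

Let $Z$ be a subset of the class of $p$, and let $\Gamma$ be the set of $i$
with $s_{il}\ge1$ for some $l\in Z$. If $\nu_i$ carries were made at $i$, then
$$t'_l\equiv\sum_{i\in\Gamma}\nu_is_{il}\pmod p\qquad(l\in Z).$$
So at most $p^{|\Gamma|}$ patterns of residues occur on $Z$. Since $p\mid d_l$
for $l\in Z$, each pattern belongs to exactly $p^{-|Z|}P$ points of $\Omega$.
But $pf(t)$ takes $P$ distinct values. Hence
\begin{equation}\label{dil}
P\le2^{\varepsilon m/D}\,p^{|\Gamma|-|Z|}P ,
\end{equation}
and so $|\Gamma|\ge|Z|-\varepsilon m/D$. By the defect form of Hall's theorem, all
but $\varepsilon m/D$ indices $l$ of the class can be matched to distinct
indices $\pi(l)$ with $s_{\pi(l),l}\ge1$. There are fewer than $D$ classes, so
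(b) follows. \eop

\begin{theorem}\label{low}
For fixed $D$ we have $R(b)=(1+o(1))mP$ as $m\to\infty$, uniformly over all $b$
with $\max d_i\le D$.
\end{theorem}
Proof. The upper bound is in Theorem~\ref{main}. For the lower bound we may
assume $f(b)\le mP$ and apply Lemma~\ref{match}. Put
$$z_l=1-\prod_{j\ge0}d_{\pi^j(l)}^{-1},$$
where the product runs over the $j$ for which $\pi^j(l)$ is defined. An infinite
product equals 0. Then $b_l/d_l=z_l-z_{\pi(l)}/d_l$, the last term being omitted
if $\pi(l)$ is undefined. By (c),
$$\frac{f(b)}{(1-\varepsilon)P}\ge\sum_l\frac{\varphi_lb_l}{d_l}
=\sum_iz_i\Bigl(\varphi_i-\sum_{l:\,\pi(l)=i}\frac{\varphi_l}{d_l}\Bigr)
\ge(1-\varepsilon)\sum_iz_i .$$
Each index has at most $D$ preimages under $\pi$. So, for any $q\ge1$, the value
$\pi^q(l)$ is defined for all but $\varepsilon D^qm$ indices $l$, and for these
$z_l\ge1-2^{-q}$. Thus
$$f(b)\ge(1-\varepsilon)^2(1-\varepsilon D^q)(1-2^{-q})mP .$$
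Choose $q$ large and then $\varepsilon$ small. \eop

\begin{theorem}\label{exact}
Fix an integer $\beta\ge1$ and let $b=\beta e$. For all sufficiently large $m$,
$$R(b)=mP-(P-1)/\beta ,$$
and the minimum is attained only by permutations of the vector {\rm(\ref{eq})}.
\end{theorem}
Proof. Put $D=d=\beta+1$ and $w=d/\beta$. Note that $w\le\min(2,1+2/d)$. Suppose
that for infinitely many $m$ some universal $f$, not a permutation of
(\ref{eq}), has $f(b)\le mP-(P-1)/\beta$. We work along this sequence. The
$f_i$ are distinct by (\ref{U}).

{\it Step 1: there is an $N$-centre $\gamma=(1+o(1))P$, with $N\to\infty$, such
that}
\begin{equation}\label{one}
|I\setminus(\gamma+S)|=o(P).
\end{equation}
Apply Lemma~\ref{match} with $\varepsilon\to0$ and $N_0\to\infty$ slowly. Let
$q\to\infty$ so slowly that $q\varepsilon\to0$ and $qd^q/N\to0$. There is only
one class, so $\pi$ is injective. Hence all but $q\varepsilon m$ indices $l_0$
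begin a chain $l_0,\dots,l_q$ with $\pi(l_j)=l_{j-1}$. For these, (c) gives
$$w_{l_0}\ge(1-\varepsilon)^2(1+d^{-1}+\dots+d^{-q})=w-o(1).$$
On the other hand, $\sum w_i=wf(b)/P<wm$. Therefore $\sum|w_i-w|=o(m)$. So there
is a set $E$ of $o(m)$ indices with $\sum_{i\in E}w_i=o(m)$, outside which
$w_i=w+o(1)$ uniformly.

Take a chain with $l_0,l_1\notin E$. The numbers $\mu_j=g_{l_{j-1}}-f_{l_j}$
belong to $\gamma_{l_{j-1}}+S$, so they are $N$-centres. Put $\gamma=\mu_1$.
Then $\gamma=(w-w/d+o(1))P=(1+o(1))P$. Put also $\sigma_0=0$ and
$$\sigma_j=\mu_1+\dots+\mu_j
=g_{l_0}+\beta(f_{l_1}+\dots+f_{l_{j-1}})-f_{l_j}\qquad(1\le j\le q).$$
The indices of the chain are distinct. Otherwise, applying $\pi$, we find a
least $j\ge1$ with $l_j=l_0$. Then
$\sigma_j=\beta(f_{l_0}+\dots+f_{l_{j-1}})$ with distinct indices. So
$f(t)+\sigma_j\in X$ for at least $d^{-j}P$ vectors $t\in\Omega$, contrary to
Lemma~\ref{cen}(a).

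Consider the numbers $f(t)+\sigma_j$, where $0\le j\le q$ and $t\in\Omega$
vanishes at $l_1,\dots,l_j$. There are $\sum_jd^{-j}P=(w-o(1))P$ such pairs
$(t,j)$. None of these numbers lies in $g_{l_0}+S$. This is clear for $j=0$. For
$j\ge1$, subtracting $g_{l_0}$ leaves $f(v)$ with $v\le b$ and $v_{l_j}=-1$.

Discard every $t$ for which some $f(t)+\sigma_{j'}-\sigma_j$, $j<j'$, is outside
$I$. By Lemma~\ref{cen}(a), this removes $O(q^4P/N)=o(P)$ pairs. The remaining
numbers are distinct, lie in $S$, and lie in $X\cup(\gamma+S)$. By (\ref{Ap}),
they fill all but $o(P)$ elements of $S\setminus(g_{l_0}+S)$. Since
$g_{l_0}+S\subseteq\gamma+S$, this proves (\ref{one}).

{\it Step 2: for large $m$, every index with $w_i\le3$ satisfies}
\begin{equation}\label{rep}
g_i=k\gamma+f(s)\quad\mbox{for some integer }k\ge1\mbox{ and some }s\ge0 .
\end{equation}
Suppose that along a subsequence some $i$ violates this. Put
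$h_a=g_i-a\gamma$, and call $a$ good if $|(h_a+X)\setminus I|=o(P)$. The value 0
is good. Assume that $0,1,2,3$ are all good. After discarding $o(P)$ vectors
$t\in\Omega$, the numbers $f(t)+a\gamma$, $0\le a\le3$, are distinct elements of
$S$ by Lemma~\ref{cen}(a), and $f(b-t)+h_a\in I$. None of them lies in $g_i+S$,
since that would give $f(b)\in f(b-t)+h_a+S\subseteq I$. Then (\ref{Ap}) yields
$w_i\ge4-o(1)$, which is false.

So for some $k\in\{1,2,3\}$ the value $k-1$ is good and $k$ is not. By
(\ref{one}), $|(h_k+X)\setminus S|=o(P)$. Hence, along a further subsequence,
$|(h_k+X)\cap X|/P$ is bounded away from 0. Lemma~\ref{short} gives $h_k=f(v)$,
where $-b\le v\le b$ and $v$ has bounded support. If $v$ had a negative
coordinate, then $f(t)+h_k\notin S$ for all $t\in\Omega$ vanishing on $\supp v$.
These $t$ form a proportion of $\Omega$ bounded away from 0, which is
impossible. So $v\ge0$, and (\ref{rep}) holds after all.

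{\it Step 3: $\gamma\ge P$ for large $m$.}
Suppose $\gamma<P$ along a subsequence. Then no $g_i$ equals $\gamma$. For the
least $f_i$ we have $w_i<w$, and (\ref{rep}) gives $df_i\ge2\gamma$ or
$df_i\ge\gamma+f_i$. In both cases $f_i\ge\gamma/\beta$. Thus all
$f_l\ge\gamma/\beta$, and $f(b)\ge m\gamma$.

For $i\notin E$ we have $g_i=(1+1/\beta+o(1))\gamma$. So (\ref{rep}) forces
$g_i=2\gamma$, or $g_i=\gamma+f_{l(i)}$ for some index $l(i)$. Since the $f_i$
are distinct, the map $i\mapsto l(i)$ is injective, and each of the equalities
$g_i=2\gamma$ and $l(i)=i$ occurs at most once. Each pair $\{i,l(i)\}$ meets at
most two others. So we can choose at least $m/4$ disjoint pairs with
$l(i)\ne i$.

Let $\Omega_0$ consist of the $t\in\Omega$ such that $t_{l(i)}\ge1$ for at least
$m/10$ chosen pairs, and $|f(t)-f(b)/2|<m\gamma/20$. For uniform $t$, the events
$t_{l(i)}\ge1$ are independent and have probability at least $1/2$. The
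coordinates in $E$ contribute $o(mP)$ to $f(t)$, and each other coordinate
contributes at most $3P$. Hoeffding's inequality therefore shows that
$1-|\Omega_0|/P$ is exponentially small in $m$.

Suppose $t,t'\in\Omega_0$ and $f(t')=f(t)+k\gamma$ with an integer $k\ge1$. Then
$k<m/10$. Add to $t$ the vectors $de_i-e_{l(i)}$ for $k$ chosen pairs with
$t_{l(i)}\ge1$. The result is nonnegative and outside $\Omega$, so
$f(t')\in I$, which is false. Hence the numbers $f(t)$, $t\in\Omega_0$, are
incongruent modulo $\gamma$, and $\gamma\ge|\Omega_0|$. This gives
$f(b)\ge m\gamma\ge mP-o(P)$, contrary to our assumption on $f(b)$.

{\it Step 4: conclusion.}
Order the indices so that $f_1<\dots<f_m$, and put
$a_k=d^{m-1}+\dots+d^{m-k}$. By (\ref{old}), $f_1\ge a_1$. Suppose
$f_{k-1}\ge a_{k-1}$ but $f_k<a_k$. Then $g_1,\dots,g_k$ are less than
$wP\le\min(2\gamma,\gamma+2f_1)$. By (\ref{rep}), each of them equals $\gamma$ or
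some $\gamma+f_l$. They are distinct, so
$$df_k=g_k\ge\gamma+f_{k-1}\ge P+a_{k-1}=da_k ,$$
which is false. Hence $f_k\ge a_k$ for all $k$. Since $f(b)\le\beta\sum a_k$, we
get $f_k=a_k$ for all $k$, contrary to the choice of $f$. \eop

\begin{corollary}\label{ums}
Let $H$ be a finite abelian group and $a_1,\dots,a_m\in H$. Suppose that $t=e$
is the only nonnegative integer solution of $\sum t_i=m$,
$\sum t_ia_i=\sum a_i$. If the equation $2a=0$ has $2^{o(m)}$ solutions in $H$,
then $|H|\ge(1-o(1))2^m$. In particular this holds for cyclic groups and for
groups of odd order.
\end{corollary}
Proof. Take $b=e$, $D=2$ and $f_i=(1,a_i)\in\mathbf Z\times H$. The hypothesis is
exactly (\ref{U}). For $h=(k,a)$ put $\lambda(h)=k|H|$. This function is
additive, and for $k>0$ it is the index of the subgroup generated by $h$. So
(\ref{Ap}) holds with $\lambda(h)$ on the right.

Read the proofs of Lemmas~\ref{cen}--\ref{match} and of the lower bound in
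Theorem~\ref{low} in this group. Put $w_i=\lambda(g_i)/P$, and apply $\lambda$
whenever the size of an element is estimated. Those proofs use only (\ref{U}),
(\ref{Ap}), additivity, and the injectivity of multiplication by $p$, the last
only in (\ref{dil}). Here $2f(t)$ takes at least $2^{-o(m)}P$ values on
$\Omega$. So $\pi$ is undefined on at most $\varepsilon m+o(m)$ indices, which
does not affect the conclusion. Thus
$m|H|=\lambda(f(e))\ge(1-o(1))m2^m$. \eop

\end{document}
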